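# The Price of Online Arrival in Multi-Level Perturbation with Arbitrary Operators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-level perturbation gives differently anonymized copies of a dataset to recipients who are trusted to different degrees. Xiao, Tao and Chen showed that requests for uniform perturbation can be served online, in any order, so that a coalition learns no more than its most trusted member. We determine how much of this guarantee survives when each request names its own perturbation operator, which the holder does not know in advance. We require only that a less trusted recipient's operator be a post-processing of a more trusted recipient's. Offline, this condition suffices to make collusion useless.

An algorithm has *collusion factor* $t$ if the data of every coalition can be simulated from $t$ independent runs of its most trusted member's operator. For $m$ requests, independent perturbation guarantees factor $m$. We prove that the best factor an online algorithm can guarantee over all finite domains is exactly $\lceil m/2\rceil$. If the sequence of trust levels is announced beforehand, the worst-case optimum is exactly $\lfloor\sqrt{2m+1/4}-1/2\rfloor$. Both results follow from an equivalence with an online coloring problem.

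With unannounced levels, the factor is still at least $m/3$ on a domain of five values with $\varepsilon$-locally private operators, for any $\varepsilon>0$. On domains that grow with $m$, a linear loss also appears in the statistical distance between two sensitive values. In contrast, any one monotone and subadditive leakage measure, fixed in advance, can be protected within a factor of 4.

## 1. INTRODUCTION

Random perturbation protects a sensitive value by passing it through a randomized operator before publication. The standard example is *uniform perturbation*, which keeps the value with some probability and otherwise substitutes a random one. When several recipients obtain independently perturbed copies, they can pool them and remove much of the noise.

Xiao, Tao and Chen [15] eliminated this threat for uniform perturbation by correlating the copies. Their algorithm has three properties. Every copy has exactly the requested distribution. A coalition learns only what its most trusted member knows. Finally, the algorithm is *online*: a new request may fall above, below or between the earlier ones. They remark that the idea carries over to some other perturbation methods, and later work has confirmed this for several families of operators [1, 9, 10]. This paper asks how far the three properties can be extended together.

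### 1.1 Requests that name their own operators

In the above solutions, the holder commits to a one-parameter family of operators before the first request. A long-lived dataset, however, may meet recipients whose tasks call for operators that the holder did not foresee. We therefore let each request specify an operator. For collusion to be useless, the operator of a less trusted recipient must be obtainable by post-processing that of a more trusted one. We call such requests *consistent*.

If all requests are known beforehand, consistency is also sufficient: the holder generates the copies in decreasing order of trust, each from the previous one. The following example shows what can go wrong online.

**Example 1.** The sensitive value consists of four uniformly random bits $x_0,x_1,x'_0,x'_1$. Alice, the least trusted recipient, asks for a random index $a$ and the bit $x_a$. Charlie, the most trusted, asks for $x_0$, $x_1$, a random index $b$ and the bit $x'_b$.

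After both have been served, Bob arrives with an intermediate level. He names a constant $c\in\{0,1\}$ and asks for a random index $d$ and the bits $x_d$ and $x'_{d\oplus c}$. The requests are consistent for either $c$.

For one choice of $c$, the indices already released satisfy $b\ne a\oplus c$ with probability at least $1/2$. In that event, $d\neq a$ or $d\oplus c\ne b$. If $d\ne a$, Alice and Bob learn $x_0\oplus x_1$, about which Bob alone knows nothing. If $d\oplus c\neq b$, Bob and Charlie learn $x'_0\oplus x'_1$, about which Charlie alone knows nothing.

The example is a form of a known obstruction to monotone couplings [4, 7]. It rules out perfect protection, but leaves open whether the damage can be kept to a constant, or to a slowly growing function of the number of recipients.

### 1.2 Contributions

We measure the damage by the collusion factor, defined formally in Section 4. Factor 1 is the guarantee of [15], and independent perturbation of $m$ requests guarantees factor $m$. For consistent requests we prove the following.

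1. **The exact price.** Over all finite domains, the optimal factor equals the number of colors needed in an online coloring problem on the trust levels (Theorem 1). It is $\lceil m/2\rceil$ when the levels are unknown, and $\lfloor\sqrt{2m+1/4}-1/2\rfloor$ in the worst case when their sequence is announced (Corollary 1). In the first setting, it is thus optimal to pair up the recipients and treat the pairs independently.

2. **Five values suffice for a linear bound.** Suppose the domain has five values and all operators are $\varepsilon$-locally private, for any given $\varepsilon>0$. The worst-case factor is still at least $m/3$ with unknown levels, and $\Omega(\sqrt m)$ with announced levels (Theorem 2).

3. **The loss appears in a standard measure.** With unknown levels and a domain that grows with $m$, a coalition's advantage in distinguishing some two values can be forced to nearly $m/8$ times that of its most trusted member (Theorem 3). The two values must depend on the algorithm, because any single monotone and subadditive measure can be protected within a factor of 4 (Theorem 4).

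The operators in the lower bounds are constructed for the purpose. The results limit algorithms that accept arbitrary operators, and do not conflict with the positive results for fixed families.

Section 2 discusses earlier work. Sections 3 and 4 introduce the notation and the problem. Section 5 proves the exact characterization, Section 6 treats the domain of five values, and Section 7 considers numerical leakage measures. Section 8 concludes.

## 2. RELATED WORK

The relevant literature falls into three groups.

**Multi-level Release.** After [15], collusion-resistant release was obtained for Gaussian noise [10], geometric noise [8] and Laplace noise [9]. Pan [12] revisited randomized response. Andersson et al. [1] distinguish *gradual release*, where requests come in increasing order, from *multiple release*, where the order is arbitrary. They achieve the latter without loss for families of additive noise that are ordered by convolution. Wang et al. [14] treat further mechanisms for a given list of budgets, and formulate collusion resistance through divergences between pairs of inputs. In all these works, the holder knows the family of operators.

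Taylor et al. [13] consider unknown future requests. They optimize each release under a bound on cumulative mutual information, rather than reproducing prescribed operators. Geometrically spaced budgets are a standard way to lose only a constant factor [11], and Theorem 4 adapts that idea.

**Monotone Couplings.** Fill and Machida [7] showed that stochastically ordered distributions indexed by a partial order need not admit an order-preserving coupling. Brooks, Frankel and Kamenica [4] proved the analogue for the post-processing order: nested signals always exist if and only if the graph of the hierarchy is a forest. These are the results closest to ours.

In Example 1, Alice, Charlie and the two versions of Bob form a diamond, which is the basic obstruction in that literature. The impossibility of factor 1 should therefore be credited to it. Our contribution is to determine the size of the loss, for requests that are totally ordered but revealed one at a time.

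**Partitions of Permutations.** Our coloring problem amounts to partitioning a permutation into unimodal subsequences. The bound $\lfloor\sqrt{2m+1/4}-1/2\rfloor$ is known from work on monotone and unimodal partitions [3, 5], and online partitions are studied in [6]. We claim no novelty for the elementary coloring bounds in Section 5.3. The new step is that every perturbation algorithm, however it correlates its outputs, must implicitly compute such a coloring.

## 3. PRELIMINARIES

As in [15], tuples are perturbed independently, so we consider one sensitive value $X$ in a finite domain $DOM$. An *operator* $K$ maps $x\in DOM$ to an output $y$ in a finite set with probability $K(y|x)$. It is *$\varepsilon$-locally private* if $K(y|x)\le e^\varepsilon K(y|x')$ for all $x,x',y$.

Following Blackwell [2], we write $K\preceq K'$ if there is a stochastic matrix $G$ such that

$$K(y|x)=\sum_{y'}K'(y'|x)\,G(y|y')\qquad\text{for all }x,y. \tag{1}$$

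We call $G$ a *garbling* from $K'$ to $K$. The operator $K^t$ runs $K$ independently $t$ times on the same input.

A *chain* is a Markov chain $X\to Y_1\to\cdots\to Y_n$ in which every link after the first is a garbling. The next lemma is the standard step behind gradual release.

LEMMA 1. *Suppose the released values form a chain, where $Y_1$ has operator $K$ and $Y_n$ has operator $L$. If $K'\preceq L$ or $K\preceq K'$, the holder can release a value $Y'$ with operator $K'$ that extends the chain at the corresponding end.*

PROOF. If $K'\preceq L$, apply a garbling to $Y_n$. Otherwise, take $G$ as in Equation 1. Given $X=x$ and $Y_1=y$, set $Y'=y'$ with probability $K'(y'|x)G(y|y')/K(y|x)$. In the joint distribution given $x$, this replaces the factor $K(y|x)$ by $K'(y'|x)G(y|y')$ and leaves the other factors unchanged. □

**Projection operators.** Let $DOM=\{0,1\}^E$ for a finite set $E$ of attributes. A *projection operator* draws a set $T\subseteq E$ from a distribution that does not depend on $X$. It publishes $T$ and the values of the attributes in $T$. If the sets of two projection operators $K,K'$ can be coupled so that $T\subseteq T'$, then $K\preceq K'$: draw $T$ given $T'$ and discard the other attributes.

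We write $\mathbf 0$ for the all-zero record, and $\mathbf 1_e$ for the record whose only nonzero attribute is $e$.

## 4. PROBLEM DEFINITION

The holder receives requests $(r_1,K_1),\dots,(r_m,K_m)$. The *levels* $r_i$ are distinct positive integers, and a larger level means more trust. The sequence is *consistent* if $r_i<r_j$ implies $K_i\preceq K_j$. It is fixed before any coin is tossed, so requests do not depend on released data.

An *online algorithm* computes $Y_i$ from $X$, its private coins and the first $i$ requests. Its time and memory are unrestricted. On every consistent sequence, $Y_i$ must have distribution $K_i(\cdot|x)$ when $X=x$.

A *coalition* is a non-empty set $S$ of requests, and $best(S)$ is its member of highest level. We regard its view $Y_S=(Y_i)_{i\in S}$ as an operator applied to $X$. An algorithm has *collusion factor* $t$, for a positive integer $t$, if

$$Y_S\preceq K_{best(S)}^{\,t} \tag{2}$$

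for every consistent sequence and every coalition.

For $t=1$, Equation 2 gives $I(X;Y_S)=I(X;Y_{best(S)})$ under any prior. The coalition then has the same posterior as its best member, which is the requirement of [15]. For general $t$, it bounds the coalition's leakage by $t$ times that of the best member, in every measure that is monotone under $\preceq$ and subadditive over independent runs.

We describe the holder's advance knowledge by a *scenario* $\Sigma$, a finite non-empty set of level sequences of length $m$. The holder is promised that $(r_1,\dots,r_m)\in\Sigma$, and needs to handle only such sequences. Two cases are of particular interest.

- *Unknown levels:* $\Sigma$ contains all sequences of $m$ distinct levels from $\{1,\dots,2^m-1\}$.
- *Announced levels:* $\Sigma$ contains a single sequence.

Our goal is to find $t(\Sigma)$, the least $t$ such that every finite domain admits an online algorithm with collusion factor $t$ under $\Sigma$.

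| Symbol | Description |
|---|---|
| $m$ | The number of requests |
| $r_i, K_i, Y_i$ | The level, operator and output of request $i$ |
| $Y_S$ | The view of coalition $S$ |
| $\Sigma$ | The set of possible level sequences |
| $R$ | The largest level occurring in $\Sigma$ |
| $t(\Sigma)$ | The optimal collusion factor |
| $\chi(\Sigma)$ | The optimal number of colors (Section 5) |

Table 1: Notation

## 5. THE OPTIMAL COLLUSION FACTOR

A triple of requests $(i,j,k)$ is an *insertion* if $i<k$, $j<k$ and $r_i<r_k<r_j$. That is, the request with the middle level arrives last.

A *coloring rule* assigns a color to request $k$ as a deterministic function of $r_1,\dots,r_k$. It is *valid* for $\Sigma$ if no sequence in $\Sigma$ has an insertion whose three requests share a color. Let $\chi(\Sigma)$ be the least number of colors in a valid rule. Section 5.1 achieves collusion factor $\chi(\Sigma)$, Section 5.2 shows that this is optimal, and Section 5.3 evaluates it.

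### 5.1 Algorithm

The algorithm in Figure 1 keeps one chain per color and uses independent coins for different colors.

> **Algorithm** *color-pert* $(r,K)$
> 1. obtain the color of the request from a valid rule
> 2. if the color is new, start its chain by applying $K$ to $X$
> 3. else if $r$ is below all earlier levels of this color, extend the chain at its least trusted end
> 4. else extend the chain at its most trusted end
> 5. return the value just generated

Figure 1: Perturbation by independent chains

LEMMA 2. *With a valid rule that uses $t$ colors,* color-pert *has collusion factor $t$.*

PROOF. By validity, a new level lies above or below all earlier levels of its color. Lemma 1 therefore applies, and every output has the requested distribution.

Fix a coalition $S$. The outputs of its members of one color are jointly a garbling of the output of the highest such member. They can thus be simulated from one run of $K_{best(S)}$. Different colors are independent given $X$, so $t$ runs suffice. □

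### 5.2 Theoretical analysis

We construct a finite catalogue of operators $K_{r,c}$, with $N$ variants $c\in\mathbb Z_N$ at each level $r\le R$. The holder may know the catalogue. Only the variant of each future request, and its level within the limits of $\Sigma$, are withheld.

A record has $N$ *pages*. Each page has $2R$ *blocks* $A_1,\dots,A_R,B_1,\dots,B_R$, and each block has $N$ binary attributes indexed by $\mathbb Z_N$.

The projection operator $K_{r,c}$ draws a page, indices $a_r,\dots,a_R$ and indices $b_1,\dots,b_r$. These are independent and uniform, except that

$$b_r=a_r+c. \tag{3}$$

From the chosen page, it publishes

- all of $A_l$ for $l<r$;
- attribute $a_l$ of $A_l$ for $l\ge r$;
- attribute $b_l$ of $B_l$ for $l\le r$.

Level $r$ is the only level that draws both $a_r$ and $b_r$. Equation 3 is therefore invisible from every other level, which gives the next lemma.

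LEMMA 3. *If $r<r'$, then $K_{r,c}\preceq K_{r',c'}$ for all $c,c'$.*

PROOF. The variables drawn by both operators are the page, $a_l$ for $l\ge r'$, and $b_l$ for $l\le r$. This list contains neither $a_r$ nor $b_{r'}$, so its entries are independent and uniform under both operators. Couple them to be equal. The set published at level $r$ is then contained in the set published at level $r'$. □

Thus every choice of variants gives a consistent sequence. Next, we show that a simulator cannot report an attribute that it has not seen.

LEMMA 4. *Suppose that all requests are projection operators and that Equation 2 holds for $S$. Under $X=\mathbf 0$, the view $Y_S$ can be coupled with $t$ independent runs of $K_{best(S)}$ so that, almost surely, every attribute published in $Y_S$ is published in one of the runs.*

PROOF. Use the garbling $G$ given by Equation 2. Let $w$ be an outcome of the runs that has positive probability under $\mathbf 0$, and let $G(y|w)>0$. Then $y$ is a possible view under $\mathbf 0$, so all attribute values in it are 0.

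Suppose $y$ publishes an attribute $e$ that $w$ does not. The outcome $w$ has the same probability under $\mathbf 1_e$ as under $\mathbf 0$. Hence $y$ is also a possible view under $\mathbf 1_e$. This is a contradiction, because $y$ reports the value 0 for $e$. □

THEOREM 1. *For every scenario $\Sigma$, we have $t(\Sigma)=\chi(\Sigma)$.*

PROOF. Lemma 2 gives $t(\Sigma)\le\chi(\Sigma)$. For the converse, take $N>|\Sigma|\,m^3(m^2+1)$ and consider an algorithm with factor $t$ on the above domain. Since $\chi(\Sigma)\le m$, we may assume $t\le m$.

Fix a level sequence in $\Sigma$. Set $X=\mathbf 0$, draw $c_1,\dots,c_m$ independently and uniformly, and submit the requests $(r_k,K_{r_k,c_k})$. By Lemma 4, applied to the coalition of all requests, the outputs almost surely use at most $t$ pages.

Consider an insertion $(i,j,k)$ and put $r=r_k$. Requests $i$ and $k$ both have an index $a_r$, and requests $k$ and $j$ both have an index $b_r$. We mark the request by a superscript. If all three use the same page, then by Equation 3 one of the following events occurs.

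I. Requests $i$ and $k$ use the same page, and $a_r^{(i)}\ne a_r^{(k)}$.

II. Requests $k$ and $j$ use the same page, and $b_r^{(k)}\ne b_r^{(j)}$.

III. $b_r^{(j)}-a_r^{(i)}=c_k$.

In Event I, the coalition $\{i,k\}$ sees two attributes of block $A_r$ on one page. Its best member is $k$, and one run of that member's operator publishes only one attribute of this block. By Lemma 4, two of the $t$ runs must have chosen the same page. Hence Event I has probability at most $\binom t2/N$, for every choice of the variants. The same argument, with coalition $\{k,j\}$ and block $B_r$, bounds Event II.

Event III has probability $1/N$, because $Y_i$ and $Y_j$ are released before request $k$ arrives and are therefore independent of $c_k$. In total, the three requests share a page with probability at most $(t^2+1)/N$.

Now use the same coins and the same $c_1,\dots,c_m$ for all sequences in $\Sigma$. There are at most $|\Sigma|m^3$ insertions altogether. By the union bound and the choice of $N$, some fixed choice of coins and variants has the following property: on every sequence in $\Sigma$, at most $t$ pages are used and no insertion lies on a single page.

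With this choice fixed, the page of request $k$ is a function of $r_1,\dots,r_k$. Numbering the pages in order of first use gives a valid rule with at most $t$ colors. □

**Remark.** It does not help to let the holder send a more informative value, from which the recipient derives $K_i$ by a garbling. Applying that garbling before release gives an algorithm in our sense, and preserves Equation 2. In particular, the holder cannot escape the bound by rounding requests up to a preferred family of operators.

### 5.3 The number of colors

Let $g(m)=\lfloor\sqrt{2m+1/4}-1/2\rfloor$, which is the largest $q$ with $q(q+1)/2\le m$. The *staircase* with $q$ runs is the level sequence

$$1;\quad 3,2;\quad 6,5,4;\quad\dots$$

whose $l$-th run lists the next $l$ integers in decreasing order. Any two requests of one run form an insertion with any request of an earlier run.

COROLLARY 1. *With unknown levels, $t(\Sigma)=\lceil m/2\rceil$. With announced levels, the maximum of $t(\Sigma)$ over all sequences of length $m$ is $g(m)$.*

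PROOF. By Theorem 1, it suffices to compute $\chi(\Sigma)$.

*Unknown levels.* Giving request $k$ the color $\lceil k/2\rceil$ is always valid. For the lower bound, keep an interval of unused levels, initially $\{1,\dots,2^m-1\}$. Request its midpoint and then continue in one of its halves.

Whenever request $k$ receives the color of an earlier request $i$, choose the half that lies between $r_i$ and $r_k$. Every later request then forms an insertion with these two and needs a different color. No color is used three times, so $\lceil m/2\rceil$ colors are necessary.

*Announced levels.* We show by induction that a sequence of length less than $(q+1)(q+2)/2$ splits into at most $q$ monotone subsequences. The case $q=0$ is trivial. If there is an increasing subsequence of length $q+1$, remove it and apply the hypothesis for $q-1$. Otherwise, label each element by the length of the longest increasing subsequence ending there. This gives at most $q$ decreasing subsequences. Since a monotone subsequence has no insertion, $\chi(\Sigma)\le g(m)$.

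The staircase with $q$ runs needs $q$ colors, again by induction. Either its last run uses $q$ colors, or some color appears twice in that run. In the latter case the color is absent from the earlier runs, which need $q-1$ others. Take $q=g(m)$ and append further levels to reach length $m$. □

## 6. A DOMAIN OF FIVE VALUES

The domain in Section 5.2 grows with $m$. One might hope that the loss is bounded by a function of the domain size, but this is false.

THEOREM 2. *Let $|DOM|=5$. For every $m$ and $\varepsilon>0$, the following statements hold even if all requests come from a known finite catalogue of $\varepsilon$-locally private operators, which depends on $m$ and $\varepsilon$.*

*(a) With unknown levels, every online algorithm has collusion factor at least $m/3$.*

*(b) For some announced level sequence, every online algorithm has collusion factor at least $(g(m)+1)/2$.*

There is no longer room for pages and blocks. We replace a page by a rare event on which an operator *fires*, and we encode the indices as digits of two real numbers. Since $t$ independent runs almost never fire twice, Equation 2 will force recipients who fire together to hold the same digits.

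### 6.1 The operators

Let $DOM=\{0,1,2,3,4\}$. All probabilities and expectations in this section are taken under $X=0$. We write $E[Z;F]$ for the expectation of $Z$ times the indicator of $F$, and $z_+$ for $\max(z,0)$.

Fix $\kappa\in(0,1/2)$ with $(1+2\kappa)/(1-2\kappa)\le e^\varepsilon$. Suppose every possible output of an operator $K$ has positive probability under 0. The *signature* $u(y)\in\mathbb R^4$ of an output $y$ is defined by

$$K(y|x)=K(y|0)\,(1+\kappa\,u_x(y)),\qquad x=1,\dots,4.$$

Conversely, a finite distribution $K(\cdot|0)$ together with a mean-zero signature in $[-2,2]^4$ defines an $\varepsilon$-locally private operator.

Substituting this definition into Equation 1 gives Blackwell's criterion. We have $K\preceq K'$ if and only if the outputs $Y,Y'$ can be coupled so that

$$E[u(Y')\mid Y]=u(Y). \tag{4}$$

The garbling is the conditional distribution of $Y$ given $Y'$, and every garbling yields such a coupling.

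Set

$$N=12m^3,\qquad \rho=\frac1{100N^4},\qquad \Lambda=16N,\qquad w_l=\rho^{R+1-l}\quad(0\le l\le R).$$

Identify $\mathbb Z_N$ with $\{1,\dots,N\}$. A *digit with label $a$* equals $a$ with probability $1/(1+a^2)$, and $-1/a$ otherwise. It has mean 0 and variance 1, whatever its label. Its value determines its label and has magnitude at most $N$. Distinct values of digits differ by at least $1/N^2$.

We now redefine the catalogue $K_{r,c}$, using a small parameter $\delta\in(0,1/2)$. With probability $1-\delta$, the operator is *silent*: it outputs a fixed symbol with signature $\frac{\delta}{1-\delta}(0,1,0,1)$.

With probability $\delta$, it *fires*. It draws labels $a_r,\dots,a_R,b_1,\dots,b_r$ as in Section 5.2, subject to Equation 3. Given the labels, it outputs independent digits $A_r,\dots,A_R,B_1,\dots,B_r$ with these labels, and an independent uniform $\omega\in\{-1,0,1\}$. Define

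$$\alpha=\sum_{l=r}^R w_lA_l+\Lambda w_{r-1}\omega,\qquad \beta=\sum_{l=1}^r\rho^lB_l.$$

Let $\lambda_r$ and $\mu_r$ be the means of $\alpha^2$ and $\beta^2$ given firing. They do not depend on $c$. The signature of a fired output is

$$(\alpha,\ \alpha^2-\lambda_r-1,\ \beta,\ \beta^2-\mu_r-1). \tag{5}$$

Since $|\alpha|,|\beta|\le 3N\rho$, all of $\alpha^2,\beta^2,\lambda_r,\mu_r$ are at most $1/N$. The signature therefore lies in $[-2,2]^4$. Its mean over silent and fired outputs is zero, so $K_{r,c}$ is well defined and $\varepsilon$-locally private.

LEMMA 5. *If $r<r'$, then $K_{r,c}\preceq K_{r',c'}$ for all $c,c'$. Moreover,*

$$0\le\lambda_{r'}-\lambda_r\le\Lambda^2\rho^2w_{r'}^2,\qquad 0\le\mu_{r'}-\mu_r\le2\rho^{2r+2}.$$

PROOF. See Appendix 1. □

### 6.2 Theoretical analysis

Fix an algorithm with factor $t$. We may assume $t\le m$. In Lemmas 6–8, we also fix a sequence of requests from the catalogue. Let $F_i$ be the event that request $i$ fires, and let $F=\bigcup_iF_i$.

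By Equation 2, every possible view of a coalition $S$ has positive probability under 0. The view therefore has a signature, which we denote by $U^S$. Keeping only one member's output is a garbling, so

$$E[U^S\mid Y_i]=u(Y_i)\qquad(i\in S). \tag{6}$$

Below, $\delta$ tends to zero. The constants in $O(\cdot)$ depend on $m$, $R$, $\kappa$ and the finitely many test functions $\phi$ that we use. They do not depend on the algorithm or on the requests.

LEMMA 6. *Let $\phi:\mathbb R^4\to[0,\infty)$ be a convex function, independent of $\delta$, that vanishes near the origin. If $\phi\le M$ at every fired signature of the operator of $best(S)$, then $E[\phi(U^S)]\le tM\delta+O(\delta^2)$.*

PROOF. Let $V$ be the signature of $t$ independent runs of that operator. By Equations 2 and 4 and Jensen's inequality, $E[\phi(U^S)]\le E[\phi(V)]$. If the runs output $y_1,\dots,y_t$, then $1+\kappa V_x=\prod_l(1+\kappa u_x(y_l))$. There are three cases.

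If no run fires, then $V=O(\delta)$, so $\phi(V)=0$ for small $\delta$.

Exactly one run fires with probability at most $t\delta$. In that case $V$ is within $O(\delta)$ of a fired signature. A convex function on $\mathbb R^4$ is Lipschitz on bounded sets, so $\phi(V)\le M+O(\delta)$.

Two or more runs fire with probability $O(\delta^2)$, and $\phi(V)$ is bounded. □

The first consequence is the counterpart of the bound on the number of pages.

LEMMA 7. $Pr[F]\le(t+m/N)\,\delta+O(\delta^2)$.

PROOF. Let $U$ be the signature of the coalition of all requests. Put

$$\phi_1(u)=(-u_2-1-1/N)_+,\qquad \phi_2(u)=(-u_2-1/N)_+.$$

Fired signatures have $u_2\ge-1-1/N$. Lemma 6 thus gives $E[\phi_1(U)]=O(\delta^2)$ and $E[\phi_2(U)]\le t\delta+O(\delta^2)$.

Let $f(u)=u_2+1+1/N+\phi_1(u)$. Then $f\ge0$ and $\phi_2+f\ge1$ everywhere. Equations 5 and 6 give $E[U_2;F_i]=-\delta$, so $E[f(U);F_i]\le\delta/N+O(\delta^2)$. The lemma follows from

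$$Pr[F]\le E[\phi_2(U)]+\sum_iE[f(U);F_i].\qquad\square$$

The second consequence replaces the bounds on Events I and II.

LEMMA 8. *Let requests $i$ and $j$ have levels $r<r'$. The probability that both fire with different digits $A_{r'}$ is at most $\delta/N+O(\delta^2)$. The same bound holds for the digit $B_r$.*

PROOF. Let $U=U^{\{i,j\}}$ and $\phi(u)=(u_1^2-u_2-\lambda_{r'}-1)_+$. This convex function vanishes near the origin and at all fired signatures of level $r'$. Lemma 6 gives $E[\phi(U)]=O(\delta^2)$.

Let $\alpha_i$ be the value of $\alpha$ in request $i$. By Equations 5 and 6,

$$\begin{aligned}
E[(U_1-\alpha_i)^2;F_i]&=E[U_1^2-\alpha_i^2;F_i]\\
&\le E[U_2+\lambda_{r'}+1+\phi(U)-\alpha_i^2;F_i]\\
&=(\lambda_{r'}-\lambda_r)\,\delta+O(\delta^2).
\end{aligned}$$

The same calculation for $j$ gives $E[(U_1-\alpha_j)^2;F_j]=O(\delta^2)$. Since $(\alpha_i-\alpha_j)^2\le2(U_1-\alpha_i)^2+2(U_1-\alpha_j)^2$, Lemma 5 yields

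$$E[(\alpha_i-\alpha_j)^2;F_i\cap F_j]\le2\Lambda^2\rho^2w_{r'}^2\,\delta+O(\delta^2). \tag{7}$$

Suppose both requests fire with different digits $A_{r'}$. Let $l\ge r'$ be the largest position at which their digits $A_l$ differ. This position contributes at least $w_l/N^2$ in magnitude to $\alpha_i-\alpha_j$. In each of $\alpha_i$ and $\alpha_j$, the positions below $l$ and the term in $\omega$ contribute at most $(2N+\Lambda)\rho w_l=18N\rho w_l$. Hence

$$|\alpha_i-\alpha_j|\ge w_l\,(1/N^2-36N\rho)\ge w_{r'}/(2N^2).$$

By Equation 7 and Markov's inequality, this event has probability at most $8N^4\Lambda^2\rho^2\delta+O(\delta^2)$. Finally, $8N^4\Lambda^2\rho^2=0.2048/N^2\le 1/N$.

For $B_r$, use $\phi(u)=(u_3^2-u_4-\mu_{r'}-1)_+$. The same steps give

$$E[(\beta_i-\beta_j)^2;F_i\cap F_j]\le4\rho^{2r+2}\delta+O(\delta^2).$$

If the digits $B_r$ differ, let $l\le r$ be the smallest position with different digits. Then $|\beta_i-\beta_j|\ge\rho^l(1/N^2-4N\rho)\ge\rho^r/(2N^2)$. The probability is therefore at most $16N^4\rho^2\delta+O(\delta^2)$, and $16N^4\rho^2\le1/N$. □

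PROOF OF THEOREM 2. Draw the variants $c_1,\dots,c_m$ independently and uniformly. For a fixed level sequence, consider an insertion $(i,j,k)$ and put $r=r_k$. If all three requests fire, one of the following holds:

- requests $i$ and $k$ fire with different digits $A_r$;
- requests $k$ and $j$ fire with different digits $B_r$;
- requests $i$ and $j$ fire with labels satisfying $b_r^{(j)}-a_r^{(i)}=c_k$.

Lemma 8 bounds the first two events. The third has probability at most $\delta/N$, because $c_k$ is independent of $Y_i$ and $Y_j$. Thus $Pr[F_i\cap F_j\cap F_k]\le3\delta/N+O(\delta^2)$.

Call request $k$ *clean* if it fires and there is no insertion $(i,j,k)$ in which $i$ and $j$ also fire. Let $C$ be the number of clean requests among the first $m'$, where $m'\le m$. There are at most $m^3$ insertions and $N=12m^3$, so

$$E[C]\ge(m'-1/4)\,\delta-O(\delta^2). \tag{8}$$

(a) Take $m'=m$. Choose the levels by bisection as in Corollary 1, but select the half by a fair coin tossed after each request. Equation 8 and Lemma 7 remain true after averaging over these coins.

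Let $C_k$ be the event that request $k$ is clean but is not the first to fire. Let $D_k$ be the event that $C_k$ occurs and the $k$-th coin points from $r_k$ toward the level of the first request that fired. The algorithm is online, so this coin is independent of $C_k$. Hence $Pr[C_k]=2Pr[D_k]$.

After $D_k$, every later level lies between two levels that have already fired, so no later request is clean. The events $D_k$ are therefore disjoint subsets of $F$. The first request to fire is always clean, and so

$$E[C]=Pr[F]+2\sum_kPr[D_k]\le3Pr[F].$$

Together with Equation 8 and Lemma 7, this gives $m\le3t+1/2+O(\delta)$. Choose $\delta$ so that the last term is below $1/2$. This choice does not depend on the algorithm. Since $m$ and $3t$ are integers, $m\le3t$.

(b) Let $q=g(m)$ and $m'=q(q+1)/2$. Announce a sequence that begins with the staircase of $q$ runs. The clean requests contain no insertion. If the first clean request lies in run $l$, then at most $l$ requests of that run are clean, and at most one of each later run. Hence $C\le q$, and $E[C]\le q\,Pr[F]$.

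Equation 8 and Lemma 7 now give $m'\le qt+1/2+O(\delta)$. As before, this implies $m'\le qt$, that is, $t\ge(q+1)/2$. □

## 7. NUMERICAL MEASURES OF LEAKAGE

Equation 2 requires one simulator that works for all inputs. A weaker demand, in the spirit of [14], compares only two inputs at a time. Let $\Delta_{x,x'}(K)$ be the total variation distance between $K(\cdot|x)$ and $K(\cdot|x')$. It is the largest advantage with which the output distinguishes $x$ from $x'$.

By Corollary 1, the holder can guarantee $\Delta_{x,x'}(Y_S)\le\lceil m/2\rceil\,\Delta_{x,x'}(K_{best(S)})$ for all $S,x,x'$. The next theorem shows that this is optimal up to a constant factor.

THEOREM 3. *For every $m$ and $\eta\in(0,1)$, there is a finite domain with the following property. For every online algorithm with unknown levels, there are a consistent sequence of $m$ projection operators, a coalition $S$ and values $x,x'$ such that*

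$$\Delta_{x,x'}(Y_S)\ \ge\ (1-\eta)\,\frac m8\,\Delta_{x,x'}(K_{best(S)})\ >\ 0.$$

PROOF. See Appendix 2. □

The situation changes if the holder cares about one number only. A *leakage measure* is a nonnegative function $\psi$ on operators that is monotone under $\preceq$ and subadditive when operators are run independently on the same input. Examples are the local privacy parameter, the mutual information under a fixed prior, and $\Delta_{x,x'}$ for a fixed pair. The doubling technique [11] applies to any such measure.

THEOREM 4. *For every leakage measure $\psi$, there is an online algorithm such that $\psi(Y_S)\le4\psi(K_{best(S)})$ for every coalition, on every consistent sequence of operators with finite $\psi$.*

PROOF. Put a request in class $l\in\mathbb Z$ if $2^{l-1}<\psi(K)\le2^l$. Requests with $\psi(K)=0$ form one more class. Treat the classes independently.

The first request of a class is served directly. A later request that is below the current top of its class is served by garbling the top's output. One that is above the top is generated from $X$ and the top's output as in Lemma 1. By the factorization in the proof of that lemma, the outputs of a class are always jointly a garbling of its top's output.

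If $best(S)$ lies in class $l$, all members of $S$ lie in that class or lower ones. Thus $\psi(Y_S)\le\sum_{j\le l}2^j=2^{l+1}<4\psi(K_{best(S)})$. If $\psi(K_{best(S)})=0$, all members lie in the extra class, and $\psi(Y_S)=0$. □

## 8. CONCLUSIONS

The guarantee of Xiao, Tao and Chen extends to arbitrary consistent operators when they are known in advance, or when no request arrives between two earlier ones. In general, the best collusion factor that can be guaranteed over all finite domains is obtained by running independent chains and extending each only at its ends. With unknown levels, this improves on the guarantee of independent perturbation by a factor of at most two. A linear loss persists on a domain of five values.

Three questions remain open: the behavior on domains of two to four values, the gap between $m/3$ and $\lceil m/2\rceil$ on a fixed domain, and the best constant in Theorem 4.

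## 9. REFERENCES

[1] J. D. Andersson, L. Retschmeier, B. Nelson, and R. Pagh. Private lossless multiple release. In *ICML*, 2025. arXiv:2505.22449.

[2] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2):265–272, 1953.

[3] A. Brandstädt and D. Kratsch. On partitions of permutations into increasing and decreasing subsequences. *Elektronische Informationsverarbeitung und Kybernetik*, 22:263–273, 1986.

[4] B. Brooks, A. Frankel, and E. Kamenica. Information hierarchies. *Econometrica*, 90(5):2187–2214, 2022.

[5] G. Di Stefano and M. L. Koči. A graph theoretical approach to the shunting problem. *Electronic Notes in Theoretical Computer Science*, 92:16–33, 2004.

[6] G. Di Stefano, S. Krause, M. E. Lübbecke, and U. T. Zimmermann. On minimum k-modal partitions of permutations. *Journal of Discrete Algorithms*, 6:381–392, 2008.

[7] J. A. Fill and M. Machida. Stochastic monotonicity and realizable monotonicity. *Annals of Probability*, 29(2):938–978, 2001.

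[8] M. Gupte and M. Sundararajan. Universally optimal privacy mechanisms for minimax agents. In *PODS*, 2010.

[9] F. Koufogiannis, S. Han, and G. J. Pappas. Gradual release of sensitive data under differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

[10] Y. Li, M. Chen, Q. Li, and W. Zhang. Enabling multilevel trust in privacy preserving data mining. *TKDE*, 24(9):1598–1612, 2012.

[11] K. Ligett, S. Neel, A. Roth, B. Waggoner, and Z. S. Wu. Accuracy first: Selecting a differential privacy level for accuracy-constrained ERM. In *NIPS*, 2017.

[12] M. Pan. Randomized response with gradual release of privacy budget. arXiv:2401.13952, 2024.

[13] S. Taylor, P. K. Vippathalla, and J. P. Coon. Adaptive privacy of sequential data releases under collusion. arXiv:2601.21859, 2026.

[14] S. Wang, J. Li, Y. Peng, P. Zhao, W. Ren, C. Dong, J. Li, and J. Weng. Multi-tier differential private query release. arXiv:2606.15543, 2026.

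[15] X. Xiao, Y. Tao, and M. Chen. Optimal random perturbation at multiple privacy levels. In *VLDB*, 2009.

## Appendix 1. Proof of Lemma 5

We construct a coupling that satisfies Equation 4. Let the two operators fire together. Their silent signatures agree, so we condition on firing from now on. Given an output $Y$ of $K_{r,c}$, we generate an output $Y'$ of $K_{r',c'}$ in three steps.

*Step 1: the shared digits.* Copy $Z=(A_{r'},\dots,A_R,B_1,\dots,B_r)$ from $Y$. As in Lemma 3, these are independent digits with uniform labels under both operators.

*Step 2: the new digits.* Using fresh coins, draw $B_{r+1},\dots,B_{r'}$ from their conditional distribution given $Z$ under $K_{r',c'}$. Given $Y$, they are independent, with mean 0 and variance 1. Therefore

$$E[\beta'\mid Y]=\beta,\qquad E[\beta'^2\mid Y]=\beta^2+\sum_{l=r+1}^{r'}\rho^{2l}.$$

The last sum equals $\mu_{r'}-\mu_r$ and lies in $[0,2\rho^{2r+2}]$. This verifies the third and fourth coordinates of Equation 4.

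*Step 3: the symbol $\omega'$.* Put $h=\Lambda w_{r'-1}=\Lambda\rho w_{r'}$ and

$$\theta=\frac1h\Big(\sum_{l=r}^{r'-1}w_lA_l+\Lambda w_{r-1}\omega\Big).$$

Then $|\theta|\le2N/\Lambda+\rho\le1/4$. Given $Z$ and all labels, the digits in $\theta$ are independent with mean 0 and variance 1, and $\omega$ is independent and uniform. Hence $E[\theta\mid Z]=0$ and $E[\theta^2\mid Z]=E[\theta^2]$.

Let $p=2/3+\theta^2-E[\theta^2]$, so that $|p-2/3|\le1/16$. Using fresh coins, set

$$\omega'=\begin{cases}+1&\text{with probability }(p+\theta)/2,\\-1&\text{with probability }(p-\theta)/2,\\0&\text{with probability }1-p.\end{cases}$$

These probabilities are nonnegative, and each has conditional mean $1/3$ given $Z$. Step 2 used only $Z$ and fresh coins, so $\omega'$ is uniform and independent of all the digits of $Y'$. Thus $Y'$ has the required distribution.

By construction, $\alpha'-\alpha=h(\omega'-\theta)$. Given $Y$, the symbol $\omega'$ has mean $\theta$ and variance $p-\theta^2=2/3-E[\theta^2]$. Consequently,

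$$E[\alpha'\mid Y]=\alpha,\qquad E[\alpha'^2\mid Y]=\alpha^2+h^2\big(2/3-E[\theta^2]\big).$$

The last term is a constant in $[0,h^2]$, and taking expectations shows that it equals $\lambda_{r'}-\lambda_r$. This verifies the first two coordinates of Equation 4, as well as the bound on $\lambda_{r'}-\lambda_r$. □

## Appendix 2. Proof of Theorem 3

Take an integer $N\ge m^4/\eta$. A record has $2\cdot8^m$ blocks, each with $N$ binary attributes indexed by $\mathbb Z_N$. A request gives each block one of three statuses, ordered as *hidden* $<$ *sampled* $<$ *open*. It publishes nothing of a hidden block, the attribute at one random index of a sampled block, and all of an open block.

Probabilities are taken under $X=\mathbf 0$ unless stated otherwise. The choices below depend on the algorithm's output distributions, never on realized outputs. They therefore define a fixed request sequence.

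**The invariant.** Levels are chosen by bisection. A past request is *low* or *high* according to whether its level is below or above the current interval. We maintain two disjoint pools of blocks, $P$ and $Q$, each of size $8^{m-k}$ after $k$ requests. We also maintain numbers $\sigma$ and $\tau$, initially 0, such that:

- every block of $P$ is sampled in all low requests and open in all high ones, and has received at least $\sigma$ distinct indices in expectation;
- every block of $Q$ is hidden in all low requests and sampled in all high ones, and has received at least $\tau$ distinct indices in expectation.

A block that leaves the pools is *frozen* in some status, which it keeps in all later requests.

**The next request.** Split $P$ into halves $P',P''$ and $Q$ into halves $Q',Q''$. The request samples $P'\cup Q'$, opens $P''$ and hides $Q''$.

Partition $P'\cup Q'$ into $|P|/4$ quadruples, each with two blocks from $P'$ and two from $Q'$. The indices of all sampled blocks are uniform, subject to the condition that the four indices of each quadruple sum to a constant.

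We choose these constants as follows. At most $m^4$ sums can be formed from indices that the four blocks received earlier. By averaging, some constant is such a sum with probability at most $m^4/N\le\eta$, and we use that constant.

With probability at least $1-\eta$, some block of the quadruple now receives a new index. Hence one particular block does so with probability at least $(1-\eta)/4$. Choose one such block as the *winner* of the quadruple.

*Case 1: at least half of the winners lie in $P'$.* Continue in the upper half of the interval, so that the request becomes low. The new $P$ consists of $|P|/8$ winners from $P'$, and the new $Q$ of $|Q|/8$ blocks from $Q''$. Freeze the other blocks of $P$ as open, the blocks of $Q'$ as sampled, and the other blocks of $Q''$ as hidden. Increase $\sigma$ by $(1-\eta)/4$.

*Case 2: otherwise.* Continue in the lower half, so that the request becomes high. The new $Q$ consists of $|Q|/8$ winners from $Q'$, and the new $P$ of $|P|/8$ blocks from $P''$. Freeze the other blocks of $Q$ as hidden, the blocks of $P'$ as sampled, and the other blocks of $P''$ as open. Increase $\tau$ by $(1-\eta)/4$.

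Both cases preserve the invariant.

**Consistency.** Consider a request $k$ and a later request $l$. Suppose $k$ is low, so that $r_k<r_l$. The other case is symmetric.

Every block has at least as high a status in $l$ as in $k$. Indeed, blocks frozen before $k$ are unchanged, and the blocks of $Q''$ are hidden in $k$. The blocks of $Q'$ stay sampled. A block that remains in $P$ is sampled in $k$ and is never hidden later, while the other blocks of $P$ are frozen as open.

Each quadruple of $k$ has only one winner, so it contains a block of $P'$ that is open in $l$. Each quadruple of $l$ contains a block that is hidden in $k$, by the invariant for $Q$. Thus no quadruple of either request lies within the set of blocks sampled by both.

On that set, the indices are therefore independent and uniform under both operators. Coupling them to be equal makes the published set of $k$ a subset of that of $l$. Hence $K_k\preceq K_l$.

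**The coalition.** After $m$ requests, $\sigma+\tau=(1-\eta)m/4$. Some block has therefore received at least $(1-\eta)m/8$ distinct indices in expectation. Let $S$ be the set of requests that sample it.

One of the $N$ attributes of this block, say $e$, is published to some member of $S$ with probability at least $(1-\eta)m/(8N)$. Under $\mathbf 0$ it is published with value 0, which is impossible under $\mathbf 1_e$. Hence

$$\Delta_{\mathbf 0,\mathbf 1_e}(Y_S)\ge(1-\eta)\,\frac{m}{8N}.$$

The best member of $S$ publishes $e$ with probability exactly $1/N$, so $\Delta_{\mathbf 0,\mathbf 1_e}(K_{best(S)})=1/N$. □
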